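\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gh}{\Gamma^{1/2}}
\newcommand{\Sh}{\Sigma^{1/2}}
\newcommand{\hl}{\hat\lambda}

\title{The Sample Complexity of Mapping Multiple Outlooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn the rotation that matches the $h$ leading principal directions of two unpaired data sets, called outlooks. Harel and Mannor proposed an algorithm for this task and gave a sufficient sample size for Gaussian classes. We find the sample complexity in operator norm, up to a constant factor, for every admissible pair of covariance spectra. The constant does not depend on the dimension, on $h$, on the eigengaps, or on the accuracy and confidence. The original algorithm attains this sample size whenever the whitened classes satisfy a logarithmic Sobolev inequality, and no estimator improves on it. The analysis needs no effective rank or relative rank condition.
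\end{abstract}

\section{Introduction}
A classification task is often observed through several feature representations that share no samples. For instance, the same activities may be recorded by different people wearing different sensors. \citet{HM} call such representations \emph{outlooks}. Their MOMAP algorithm maps one outlook to another, class by class: it centers the data, rotates the $h$ leading principal directions of one outlook onto those of the other, and restores the mean of the target.

Their main theorem concerns the rotation. For Gaussian classes in $\mathbb{R}^d$ with second moment of norm at most one, it states that
\begin{equation}\label{eq:HM}
n\ \ge\ C\,\frac{dh^2}{\epsilon^2}\log^2\Big(\frac{32dh^2}{\epsilon^2}\Big)\log^2\Big(\frac{4hd}{\delta}\Big)
\end{equation}
samples per class and outlook give an error of order $\epsilon$ with probability $1-\delta$. The factor $C$ comes from eigenvector perturbation theory and hides a dependence on the eigengaps.

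Our goal is to replace (\ref{eq:HM}) by a condition that is both sufficient and necessary. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of a class, and let $\sigma_{jk}=\sqrt{\lambda_j\lambda_k}/|\lambda_j-\lambda_k|$. Let $\sigma_{(1)}\ge\dots\ge\sigma_{(h)}$ be the numbers $\sigma_{1,2},\dots,\sigma_{h,h+1}$ in decreasing order. We show that the sample complexity is of order
\[
h+\log\frac1\delta+\frac1{\epsilon^2}\Big(\sum_{k>h}\sigma_{hk}^2+\max_{m\le h}\sigma_{(m)}^2\log\frac m\delta\Big).
\]
The result holds for a family of distributions that is much larger than the Gaussian one, and whose coordinates need not be independent or symmetric.

The formula has two notable features. First, the errors of the $h$ directions do not add up. Apart from the additive term $h$, matching all of them costs at most a logarithmic factor more than matching the hardest one. Second, at this sample size the empirical eigenvalues may be displaced by much more than the gaps between them, so the usual perturbation expansions around the true covariance do not apply. We handle the displacement by a resolvent estimate, and then control whole blocks of directions at once by concentration of measure.

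\section{Related work}
Matching principal directions is related to subspace alignment in domain adaptation \citep{FHST}. Its statistical analysis draws on three areas: perturbation theory for principal component analysis, minimax lower bounds, and random matrix theory.

For a fixed Gaussian distribution, $\sigma_{jk}^2/n$ is the asymptotic variance of the $j$th empirical direction along the $k$th true one \citep{And}. Finite sample bounds based on \citet{DK} and on the effective rank \citep{KLa,KLb} require the norm of the covariance error to be smaller than the gap $g_j$ that isolates $\lambda_j$. \citet{JW} replace this by a relative rank condition. For sub-Gaussian data, \citet{Wa} weakens the requirement to
\begin{equation}\label{eq:wahl}
n\ \ge\ C\,\frac{\lambda_j}{g_j}\Big(\sum_{k\ne j}\frac{\lambda_k}{|\lambda_k-\lambda_j|}+\frac{\lambda_j}{g_j}\Big).
\end{equation}
Section \ref{sec:examples} shows that (\ref{eq:wahl}) can exceed the sample complexity by a power of $d$.

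The idea that a common displacement of the eigenvalues does not harm the eigenvectors is known in spiked models. \citet{LCPC} use it for Gaussian data with a flat noise spectrum, with additional factors involving the rank, the condition number and logarithms. \citet{DLH} obtain matching bounds for the first eigenvector under moment conditions weaker than our assumption, with constants that depend on the number of large eigenvalues. These are the closest results to ours that we know. We allow a general spectrum and any number of directions, and we bound the joint error of the directions. Operator norm bounds for the principal \emph{subspace} \citep[e.g.,][]{XL} do not control this error, as they ignore rotations inside the subspace.

Lower bounds for a prescribed spectrum were proved by \citet{Wb} for the expected Frobenius error of spectral projectors. Our lower bound concerns the operator norm and includes the confidence level. It uses standard testing arguments \citep{Tsy}. The form of the answer is suggested by the norm of a Gaussian matrix with independent entries \citep{LHY}, although we do not use that result.

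Our resolvent estimate is a form of the anisotropic local law \citep{KY}. Removing one sample from a resolvent is a classical method. It has been combined with concentration of measure by \citet{LC} and \citet{Cho}, and local laws without independent coordinates were obtained by \citet{FMPW} and \citet{MM}. We need a version near an isolated eigenvalue that is free of the dimension, the condition number and logarithmic factors, so we prove it directly. It is centered at the bias-corrected eigenvalue of \citet{Law}.

\section{Mapping Two Outlooks}

\subsection{Problem Setting}
Each class is mapped separately, so we fix one class throughout. For $o=1,2$ the learner receives $n^{(o)}\ge1$ independent samples of this class in outlook $o$, with unknown mean and unknown covariance $\Sigma^{(o)}$. The outlooks are independent. After padding with zeros, both lie in $\mathbb{R}^d$, where $d\ge2$. We omit the superscript when discussing a single outlook.

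Fix $1\le h\le d$ and set $\lambda_{d+1}=0$. We call the spectrum of $\Sigma$ \emph{admissible} if
\[
\lambda_1>\dots>\lambda_h>\lambda_{h+1}\ge\dots\ge\lambda_{d+1}=0 .
\]
This says that the $h$ leading principal directions are well defined and have positive variance, and we always assume it. Let $D$ be the $d\times h$ matrix whose columns are these directions, in order. Let $\hat D$ be the corresponding matrix of the empirical covariance, computed after subtracting the empirical mean. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{The error of the MOMAP algorithm}
The algorithm returns an orthogonal matrix $\hat R$ that minimizes $\|R\hat D^{(2)}-\hat D^{(1)}\|_F$. The minimum is zero, so $\hat R\hat D^{(2)}=\hat D^{(1)}$.

The true rotation is not unique. A principal direction is defined only up to sign, and nothing is prescribed on the complement of the first $h$ directions. Let $\mathcal{E}$ be the set of $h\times h$ diagonal matrices with diagonal entries $\pm1$. The possible outputs of the algorithm on the true covariances form the set
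\[
\mathcal{R}=\{R:\ R^TR=I,\ RD^{(2)}=D^{(1)}E\text{ for some }E\in\mathcal{E}\},
\]
and we define
\[
\err(\hat R)=\min_{R\in\mathcal{R}}\|\hat R-R\| .
\]
Such a convention is also needed to interpret the guarantee under (\ref{eq:HM}).

The error splits into one term for each outlook. Put $\tau^{(o)}=\min_{E\in\mathcal{E}}\|\hat D^{(o)}-D^{(o)}E\|$ and $\tau=\tau^{(1)}+\tau^{(2)}$. Then
\begin{equation}\label{eq:split}
\err(\hat R)\le4\tau\qquad\text{whenever }\tau\le1/4 .
\end{equation}
To see this, take $F_1=D^{(1)}E^{(1)}$ and $F_2=\hat RD^{(2)}E^{(2)}$ with the minimizing signs, so that $\|F_1-F_2\|\le\tau$. The matrix $G=F_1F_2^T+(I-F_1F_1^T)(I-F_2F_2^T)$ satisfies
\[
G-I=(F_1-F_2)F_2^T-F_1(F_1-F_2)^T(I-F_2F_2^T),
\]
and hence $\|G-I\|\le2\tau$. Its orthogonal polar factor $O=G(G^TG)^{-1/2}$ therefore has $\|O-I\|\le4\tau$. From $GF_2=F_1$ and $G^TF_1=F_2$ we get $OF_2=F_1$. Thus $O\hat R\in\mathcal{R}$, which proves (\ref{eq:split}).

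\begin{remark}\label{rem:frob}
The matrix $O$ fixes every vector orthogonal to the columns of $F_1$ and $F_2$. So $\hat R-O\hat R$ has rank at most $2h$, and Frobenius norm at most $4\tau\sqrt{2h}$.
\end{remark}

\section{Extension to Multiple Outlooks}
With more than two outlooks, MOMAP rotates each one to a chosen final outlook. Inequality (\ref{eq:split}) is deterministic and applies to every pair. Hence, once $\tau^{(o)}\le\epsilon/8$ for all classes and outlooks, where $\epsilon\le1$, all rotations have error at most $\epsilon$ for every choice of final outlook. The upper bound below is proved by controlling each $\tau^{(o)}$. It therefore covers this setting after $\delta$ is divided by the number of class--outlook pairs.

\section{Analysis}
In this section we bound the number of samples that MOMAP needs, and show that every estimator needs as many.

\subsection{Sample complexity bounds}

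\begin{assumption}[Log-Sobolev mixture]\label{ass}
The samples of each class and outlook are independent copies of $\mu+\Sh y$, where $\E y=0$, $\E yy^T=I$, and
\[
\E[f^2\log f^2]-\E f^2\log\E f^2\le2\kappa\,\E\|\nabla f\|^2
\]
for all smooth bounded functions $f=f(y)$.
\end{assumption}

Gaussian classes satisfy the assumption with $\kappa=1$. It also holds when the isotropic vector $y$ is a $\sqrt\kappa$-Lipschitz image of a standard Gaussian vector of any dimension, or has density $e^{-U}$ with $\nabla^2U\succeq I/\kappa$ \citep{Led}. No bound on $\mu$ or $\Sigma$ is required. For each outlook define
\[
B=\sum_{k>h}\sigma_{hk}^2,\qquad
L=\max_{m\le h}\sigma_{(m)}^2\log\frac m\delta,\qquad
n_*=h+\log\frac1\delta+\frac{B+L}{\epsilon^2}.
\]

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass} hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$. There is a constant $C$, depending only on $\kappa$, such that if $n^{(o)}\ge Cn_*^{(o)}$ for $o=1,2$, then the output of MOMAP satisfies
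\[
P\big(\err(\hat R)\le\epsilon\big)\ge1-\delta .
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. To compare with (\ref{eq:HM}), suppose that $\lambda_1\le1$ and that the first $h$ gaps are at least $g$. Then
\[
n_*\le\frac{2\,(d+\log(1/\delta))}{g^2\epsilon^2}.
\]
Thus even the crudest form of the theorem removes the factor $h^2$ and both logarithmic factors. By Remark \ref{rem:frob}, accuracy $\epsilon$ in Frobenius norm costs at most a further factor $2h$.

\subsection{A matching lower bound}

\begin{theorem}\label{th:lower}
Fix two admissible spectra, $\epsilon\in(0,1/10]$ and $\delta\in(0,1/4]$. Let $\tilde R$ be any estimator, possibly randomized, which may know the spectra and the means. Suppose that $P(\err(\tilde R)\le\epsilon)\ge1-\delta$ for all distributions with these spectra that satisfy Assumption \ref{ass} with $\kappa=7$. Then
\[
n^{(o)}\ge c\,n_*^{(o)},\qquad o=1,2,
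\]
where $c>0$ is an absolute constant. If the guarantee is required only for Gaussian distributions, the same holds with the additive term $\log(1/\delta)$ omitted from $n_*$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Note that the omitted term is at most $L/\epsilon^2$ when $\epsilon\le\sigma_{(1)}$. In that range $n_*$ is also the sample complexity in the Gaussian model of \citet{HM}. Note also that the requirement applies to each outlook separately: abundant data in one outlook cannot make up for a shortage in the other.

\section{Examples}\label{sec:examples}
Table \ref{tab} evaluates $n_*$ for three spectra. We compare it with the sample size $\epsilon^{-2}\sum_{j\le h}\sum_{k\ne j}\sigma_{jk}^2$. This is what one obtains by granting each direction its asymptotic Gaussian error and adding the squares.

\begin{table}[ht]
\centering
\caption{Orders of magnitude for $d\ge2h$. In the first row the constants depend on $a>1$.}\label{tab}
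\medskip
\begin{tabular}{|l|l|l|}
\hline
Spectrum & Direction by direction & $n_*$\\
\hline
$\lambda_k=k^{-a}$ & $h^3/\epsilon^2$ & $h^2\log(h/\delta)/\epsilon^2$\\
$\lambda_k=2^{-k}$ & $h/\epsilon^2$ & $h+\log(h/\delta)/\epsilon^2$\\
$\lambda_k=2-k/h$ for $k\le h$, then $1/2$ & $(hd+h^3)/\epsilon^2$ & $(d+h^2\log(h/\delta))/\epsilon^2$\\
\hline
\end{tabular}
\end{table}

In the first two rows the dimension plays no role. The third row describes closely spaced directions above a noise floor. Take $h$ of order $\sqrt d$ and fix $\epsilon$ and $\delta$. The Davis--Kahan bound then needs order $d^2$ samples, and condition (\ref{eq:wahl}) needs order $d^{3/2}$ even for a single direction. By Theorems \ref{th:upper} and \ref{th:lower}, order $d\log d$ samples are necessary and sufficient for all $h$ directions together.

\section{Future Work}
Our upper bound relies on concentration for Lipschitz functions of the data. It would be useful to know whether some estimator attains $n_*$ under moment conditions alone. A second question concerns the signs of the directions, which covariances cannot determine, but which higher moments or a few paired samples might. Finally, we have studied the accuracy of the mapping itself. A classifier trained on the mapped data may tolerate confusion between directions of nearly equal variance, and may therefore need fewer samples.

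\begin{thebibliography}{99}
\small
\bibitem[Aida and Stroock(1994)]{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1, 1994.
\bibitem[Anderson(1963)]{And} T. W. Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.}, 34, 1963.
\bibitem[Chouard(2022)]{Cho} C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044, 2022.
\bibitem[Davis and Kahan(1970)]{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7, 1970.
\bibitem[Dinh et~al.(2026)]{DLH} T. H. Dinh, C. T. Le, and M. T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989, 2026.
\bibitem[Fan et~al.(2026)]{FMPW} Z. Fan, R. Ma, E. Paquette, and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
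\bibitem[Fernando et~al.(2013)]{FHST} B. Fernando, A. Habrard, M. Sebban, and T. Tuytelaars. Unsupervised visual domain adaptation using subspace alignment. In \emph{ICCV}, 2013.
\bibitem[Harel and Mannor(2011)]{HM} M. Harel and S. Mannor. Learning from multiple outlooks. In \emph{ICML}, 2011. arXiv:1005.0027.
\bibitem[Jirak and Wahl(2018)]{JW} M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869, 2018.
\bibitem[Knowles and Yin(2017)]{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields}, 169, 2017.
\bibitem[Koltchinskii and Lounici(2017a)]{KLa} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017.
\bibitem[Koltchinskii and Lounici(2017b)]{KLb} V. Koltchinskii and K. Lounici. Normal approximation and concentration of spectral projectors of sample covariance. \emph{Ann. Statist.}, 45, 2017.
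\bibitem[Lata{\l}a et~al.(2018)]{LHY} R. Lata{\l}a, R. van Handel, and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.}, 214, 2018.
\bibitem[Lawley(1956)]{Law} D. N. Lawley. Tests of significance for the latent roots of covariance and correlation matrices. \emph{Biometrika}, 43, 1956.
\bibitem[Ledoux(2001)]{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem[Li et~al.(2021)]{LCPC} G. Li, C. Cai, H. V. Poor, and Y. Chen. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298, 2021.
\bibitem[Louart and Couillet(2018)]{LC} C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. Preprint, 2018.
\bibitem[Ma and Misiakiewicz(2026)]{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
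\bibitem[Tsybakov(2009)]{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wahl(2019)]{Wa} M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460, 2019.
\bibitem[Wahl(2020)]{Wb} M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869, 2020.
\bibitem[Xu and Li(2026)]{XL} H. Xu and H. Li. Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}
In view of (\ref{eq:split}), the theorem reduces to the following statement about a single outlook.

\begin{proposition}[Joint error of the principal directions]\label{prop}
Let Assumption \ref{ass} hold and let $\delta\in(0,1/4]$. If $n\ge C(h+\log(1/\delta)+B+L)$, then with probability at least $1-\delta$,
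\[
\min_{E\in\mathcal{E}}\|\hat D-DE\|\le C\sqrt{(B+L)/n}.
\]
\end{proposition}

We first fix notation and prove four lemmas. The constants $C,c>0$ depend only on $\kappa$ and may change from line to line. A scalar added to a matrix stands for that multiple of $I$. For a random vector or matrix, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its Euclidean or Frobenius norm.

Assumption \ref{ass} is invariant under rotations, so we take $\Sigma=\diag(\lambda_k)$ and $D=(e_1,\dots,e_h)$. Let $y_1,\dots,y_n$ be the copies of $y$ that generate the samples, and $\bar y$ their mean. Let $Z$ be the matrix with rows $(y_a-\bar y)^T/\sqrt{n-1}$, and put
\[
W=Z^TZ,\qquad S=\Sh W\Sh .
\]
Thus $S$ is the empirical covariance and $\E W=I$. Its eigenvalues are $\hl_1\ge\dots\ge\hl_d$, with orthonormal eigenvectors $\hat u_1,\dots,\hat u_d$.

The log-Sobolev inequality tensorizes and passes to Lipschitz images, so $Z$ satisfies it with constant $\kappa/(n-1)$. We use three standard consequences.
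\begin{itemize}
\item[(F1)] If $f$ is 1-Lipschitz for $\|\cdot\|_F$, then $P(|f(Z)-\E f(Z)|>s)\le2e^{-cns^2}$. In particular, if $P(Z\in\mathcal{A})\ge1/2$ and $u\ge1$, then with probability at least $1-e^{-u^2}$ there is $Z'\in\mathcal{A}$ with $\|Z-Z'\|_F\le Cu/\sqrt n$ \citep[Chapters 1 and 5]{Led}.
\item[(F2)] Let $f$ be locally Lipschitz with $\|\nabla f\|_F\le G$ almost everywhere, where $G$ is continuous and of polynomial growth. Then $\|f(Z)-\E f(Z)\|_{L^p}\le Cn^{-1/2}\|G(Z)\|_{L^p}$ for $2\le p\le16$. For functions of a single $y$ the same holds without the factor $n^{-1/2}$. See \citet{AS} for smooth $f$; the general case follows by mollification.
\item[(F3)] If $0\preceq\Gamma\preceq I$, $t\ge1$ and $\tr\Gamma+t\le n$, then $\|\Gh(W-I)\Gh\|\le C\sqrt{(\tr\Gamma+t)/n}$ with probability at least $1-e^{-t}$. For the uncentered covariance this is the sub-Gaussian bound of \citet{KLa}. Centering is harmless, because $W=\frac n{n-1}(\frac1n\sum_a y_ay_a^T-\bar y\bar y^T)$, and Lipschitz concentration gives $\|\Gh\bar y\|^2\le C(\tr\Gamma+t)/n$ with probability at least $1-e^{-t}/2$.
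\end{itemize}
From (F2) we also get $\|y^Tv\|_{L^4}\le C\|v\|$, and then $\|y^TAy-\tr A\|_{L^4}\le C\|A\|_F$ for symmetric $A$. Complex quantities are treated through their real and imaginary parts.

The first two lemmas concern the following setting. Fix an index $j$ and a matrix $\Gamma=\diag(\gamma_k)$ with
\[
\gamma_k\in(\tfrac12,1]\ \text{ for }k<j,\qquad\gamma_j=\tfrac12,\qquad\gamma_k\in[0,\tfrac12)\ \text{ for }k>j .
\]
Later we take $\Gamma=\Sigma(\Sigma+\lambda_j)^{-1}$. Define
\[
t_k=1-2\gamma_k,\qquad Q=1+\sum_{k\ne j}\frac{\gamma_k}{t_k^2},\qquad
\beta=1+\frac1n\sum_{k\ne j}\frac{\gamma_k}{t_k},\qquad M=\beta(I-\Gamma)-\Gh W\Gh ,
\]
and, for $\eta>0$,
\[
T=(M+i\eta)^{-1},\qquad K_k=(\beta t_k+i\eta)^{-1},\qquad
r(v)=T\Gh(W-\beta)v,\qquad\alpha=\sqrt{(Q+\eta^{-2})/n}.
\]
The matrix $T$ is complex symmetric and $\|T\|\le1/\eta$. With $K=\diag(K_k)$ we have $K^{-1}-T^{-1}=\Gh(W-\beta)\Gh$, and so
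\begin{equation}\label{eq:res}
Tw=Kw+r(\Gh Kw)\qquad\text{for all }w\in\mathbb{C}^d .
\end{equation}

\begin{lemma}[Resolvent estimate]\label{lem:res}
There is $\alpha_0>0$, depending only on $\kappa$, such that if $\alpha\le\alpha_0$, then $\|r(v)\|_{L^{16}}\le C\alpha$ for every real unit vector $v$.
\end{lemma}

\begin{proof}
Since $|t_k|\le1$, the definitions give, for $\alpha_0\le1/2$,
\begin{equation}\label{eq:basic}
\tr\Gamma\le Q\le\alpha^2n,\qquad|\beta-1|\le\alpha^2,\qquad\sum_k\gamma_k|K_k|^2\le4\alpha^2n,\qquad
\frac1{n\eta}\le\frac\alpha{\sqrt n}\le\alpha^2\eta .
\end{equation}
Let $\chi(\eta)$ be the supremum of $\|r(v)\|_{L^2}$ over real unit vectors $v$.

\emph{Step 1: comparison of moments.} Write $r=r(v)$, $p=v+\Gh r$ and $\Xi=1+\|Z\Gh\|+\|Zv\|$. By (F3) and (F1), $P(\Xi>C+s)\le2e^{-cns^2}$. Differentiating in $Z$ gives
\begin{equation}\label{eq:dr}
\mathrm{d}r=T\Gh(\mathrm{d}Z^TZ+Z^T\mathrm{d}Z)\,p,\qquad\text{where }\ \|p\|\le1+\|r\|,\quad\|Zp\|\le\Xi(1+\|r\|).
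\end{equation}
So the gradient of $\|r\|$ has norm at most $2\Xi(1+\|r\|)/\eta$. We always have $\|r\|\le2\sqrt n\,\Xi^2$. Splitting according to whether $\Xi\le C+1$, and using the tail of $\Xi$, we find $\|\Xi(1+\|r\|)\|_{L^{16}}\le C(1+\|r\|_{L^{16}})$. Now (F2) gives $\|r\|_{L^{16}}\le\chi+C\alpha(1+\|r\|_{L^{16}})$. For small $\alpha_0$ this implies
\begin{equation}\label{eq:mom}
\|r(v)\|_{L^{16}}\le2\chi+C\alpha .
\end{equation}
In Steps 2--4 we assume $\chi\le1$ and deduce $\chi\le C\alpha$.

\emph{Step 2: the variance.} By (\ref{eq:res}), $Te_k=K_k(e_k+\sqrt{\gamma_k}\,r(e_k))$. H\"older's inequality and (\ref{eq:mom}) give
\begin{equation}\label{eq:col}
\|\Gh Te_k\|_{L^8}+\|Z\Gh Te_k\|_{L^8}\le C\sqrt{\gamma_k}\,|K_k| .
\end{equation}
Summing the squares with Minkowski's inequality, we obtain
\begin{equation}\label{eq:hs}
\|\Gh T\|_{L^8}+\|Z\Gh T\|_{L^8}\le C\alpha\sqrt n .
\end{equation}
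Apply (F2) to each coordinate of $r$, and use (\ref{eq:dr}):
\[
\E\|r-\E r\|^2\le\frac Cn\,\E\Big[\|\Gh T\|_F^2\|Zp\|^2+\|Z\Gh T\|_F^2\|p\|^2\Big]\le C\alpha^2 .
\]

\emph{Step 3: removing one sample.} Let $\bar y_{-a}$ be the mean of the vectors other than $y_a$, and let $w_a=y_a-\bar y_{-a}$. Then
\[
W=\frac1n\sum_aw_ay_a^T=\frac{n-1}{n^2}\sum_aw_aw_a^T=W_1+\frac1nw_1w_1^T,
\]
where $W_1$ is symmetric and depends only on $y_2,\dots,y_n$. Define $T_1$ as $T$, with $W_1$ in place of $W$. Put
\[
\xi=\Gh w_1,\qquad q=\xi^TT_1\xi/n,\qquad\Delta=q-1+1/\beta .
\]
The identity $T-T_1=T\xi\xi^TT_1/n$ gives $(1-q)T\xi=T_1\xi$, that is, $T\xi=\beta T_1\xi+\beta\Delta T\xi$. By exchangeability, $\E\,T\Gh Wv=\E[T\xi\,y_1^Tv]$. By independence, $\E[T_1\xi\,y_1^Tv]=\E\,T_1\Gh v$. Therefore
\[
\E r(v)=\beta\,\E\Big[T\xi\,\Big(\Delta\,y_1^Tv-\frac1n\xi^TT_1\Gh v\Big)\Big].
\]
Since $\tr\Gamma\le n$, Lipschitz concentration gives $\|\Gh\bar y_{-1}\|_{L^8}\le C$. Conditioning on $y_2,\dots,y_n$, we get $\|\xi^TT_1\Gh v\|_{L^2}\le C/\eta$. Exchangeability also gives $\E|x^TT\xi|^2=\frac n{n-1}\E\|Z\Gh Tx\|^2$ for fixed $x\in\mathbb{C}^d$. Hence, by H\"older's inequality and (\ref{eq:basic}),
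\begin{equation}\label{eq:mean}
|x^T\E r(v)|\le C\,\|Z\Gh Tx\|_{L^2}\,\big(\|\Delta\|_{L^4}+\alpha^2\eta\big).
\end{equation}

\emph{Step 4: the mean.} We write
\[
\Delta=\Big(q-\frac{\tr\Gamma T_1}n\Big)+\frac{\tr\Gamma(T_1-T)}n+\frac{\tr\Gamma(T-\E T)}n+\frac{\tr\Gamma(\E T-K)}n+\Big(\frac{\tr\Gamma K}n-1+\frac1\beta\Big)
\]
and bound the five terms in $L^4$, using (\ref{eq:basic}) each time.

The matrix $T-T_1$ has rank at most one and norm at most $2/\eta$. So the second term is at most $2\alpha^2\eta$, and $A_1=\Gh T_1\Gh$ satisfies $\|A_1\|_{L^4}\le C\alpha\sqrt n$ by (\ref{eq:hs}). The first term equals
\[
\frac1n\big(y_1^TA_1y_1-\tr A_1-2y_1^TA_1\bar y_{-1}+\bar y_{-1}^TA_1\bar y_{-1}\big).
\]
Conditioning on $y_2,\dots,y_n$ bounds it by $C(\alpha\sqrt n+1/\eta)/n\le C\alpha^2\eta$.

The gradient of $\tr\Gamma T$ is $2Z\Gh T\Gamma T\Gh$, of Frobenius norm at most $2\|Z\Gh T\|_F/\eta$. By (F2) and (\ref{eq:hs}), the third term is at most $C\alpha/(n\eta)\le C\alpha^2\eta$.

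By (\ref{eq:res}), the fourth term equals $n^{-1}\sum_k\gamma_k^{3/2}K_k\,e_k^T\E r(e_k)$. By (\ref{eq:mean}) and (\ref{eq:col}), it is at most $C\alpha^2(\|\Delta\|_{L^4}+\alpha^2\eta)$.

The choice of $\beta$ gives $1-1/\beta=n^{-1}\sum_{k\ne j}\gamma_k/(\beta t_k)$. So the fifth term is at most $1/(2n\eta)+\eta Q/(\beta^2n)\le C\alpha^2\eta$.

The norm $\|\Delta\|_{L^4}$ is finite. For small $\alpha_0$ we may therefore absorb the fourth term, and we obtain $\|\Delta\|_{L^4}\le C\alpha^2\eta$. For unit $x$ we have $\|Z\Gh Tx\|_{L^2}\le C/\eta$, so (\ref{eq:mean}) yields $\|\E r(v)\|\le C\alpha^2$. Together with Step 2, this gives $\chi\le C\alpha$.

\emph{Step 5: continuity.} The function $\chi$ is continuous and tends to zero as $\eta\to\infty$, and $\alpha$ decreases in $\eta$. For small $\alpha_0$, Steps 2--4 show that $\chi$ takes no value in $(1/2,1]$ on $[\eta,\infty)$. Hence $\chi(\eta)\le1$, and so $\chi(\eta)\le C\alpha$. The lemma follows from (\ref{eq:mom}).
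\end{proof}

From now on $\eta=C_0/\sqrt n$. We choose the constant $C_0$ so large that $Q\le n/C_0^2$ implies $\alpha\le\alpha_0$ and $\|r(v)\|_{L^4}\le\|v\|/4$ for all real $v$. Splitting into real and imaginary parts in (\ref{eq:res}) then gives, for every fixed $w$,
\begin{equation}\label{eq:TK}
\|Tw\|_{L^4}\le2\|Kw\| .
\end{equation}
Let $m_1\le\dots\le m_d$ be the eigenvalues of $M$. The next lemma shows that the one near zero has index $j$.

\begin{lemma}[Location of the eigenvalue]\label{lem:eig}
There is $c_0>0$, depending only on $\kappa$, such that $Q\le c_0n$ implies $\|m_j\|_{L^4}\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Take $c_0\le C_0^{-2}$. By Markov's inequality, with probability at least $7/8$,
\[
\|r(e_j)\|\le1\qquad\text{and}\qquad\sum_{k\ne j}\gamma_k|K_k|^2\|r(e_k)\|^2\le4Q .
\]
On this event (\ref{eq:res}) gives $\|Te_j\|\ge1/(4\eta)$, so some eigenvalue of $M$ has modulus at most $4\eta$. For $k\ne j$ we have $t_k^{-2}\le4Q$, as one sees by treating $\gamma_k\le1/4$ and $\gamma_k>1/4$ separately. Thus $|K_k|\le4\sqrt Q$, and (\ref{eq:res}) gives $\|T(I-e_je_j^T)\|\le6\sqrt Q$. This bounds the second singular value of $T$. For small $c_0$ we conclude that, with probability at least $7/8$,
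\begin{equation}\label{eq:dich}
\text{one eigenvalue of $M$ has modulus at most $4\eta$, and all others at least $1/(7\sqrt Q)$.}
\end{equation}

By Weyl's inequality, the gradient of $m_j$ has norm at most $2\|Z\Gh\|$. So (F2) gives $\|m_j-\E m_j\|_{L^4}\le C_1/\sqrt n$, and $|m_j-\E m_j|\le2C_1/\sqrt n$ with probability at least $15/16$. Put $C_2=4C_0+2C_1$ and take $c_0\le(21C_2)^{-2}$. The last event intersects the event (\ref{eq:dich}), so
\begin{equation}\label{eq:forbid}
\sqrt n\,|\E m_j|\notin(C_2,2C_2).
\end{equation}

We now move $\Gamma$ along the line segment that ends at $\gamma_k=1$ for $k<j$, $\gamma_j=1/2$, and $\gamma_k=0$ for $k>j$. The function $\gamma/(1-2\gamma)^2$ increases on $[0,1/2)$ and decreases on $(1/2,1]$. So $Q$ does not increase, and (\ref{eq:forbid}) holds along the whole segment.

At the endpoint, $|t_k|=1$ for $k\ne j$. For small $c_0$, (F3) and (\ref{eq:basic}) give $\|M-\diag(t_k)\|\le1/2$ with probability at least $15/16$. In that case $|m_l|\ge1/2>4\eta$ for all $l\ne j$, and the small eigenvalue in (\ref{eq:dich}) must be $m_j$. The three events intersect, so $\sqrt n\,|\E m_j|\le C_2$ at the endpoint. Since $\E m_j$ is continuous along the segment, (\ref{eq:forbid}) gives the same bound for the original $\Gamma$.
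\end{proof}

We return to $\Sigma$, and assume from here on the sample size condition of Proposition \ref{prop}. For $j\le h$ and $k>j$ we have $1/\sigma_{jk}=2\sinh(\frac12\log(\lambda_j/\lambda_k))$, which is infinite if $\lambda_k=0$. As $\sinh$ is superadditive,
\begin{equation}\label{eq:super}
1/\sigma_{jl}\ge1/\sigma_{jk}+1/\sigma_{kl}\qquad(j<k<l,\ k\le h).
\end{equation}
Take $j\le h$ and $\Gamma=\Sigma(\Sigma+\lambda_j)^{-1}$. Then $\sigma_{jk}^2=\gamma_k(1-\gamma_k)/t_k^2$ and $t_k^{-2}=1+4\sigma_{jk}^2$. By (\ref{eq:super}), $\sigma_{jk}\le\sigma_{(1)}/|j-k|$ for $k\le h$, and $\sigma_{jk}\le\sigma_{hk}$ for $k>h$. Since $\sigma_{(1)}^2\le L$, we get
\[
Q\le j+4\sum_{k\ne j}\sigma_{jk}^2\le h+4B+14\sigma_{(1)}^2\le c_0n .
\]
So the preceding lemmas apply for every $j\le h$.

Let $\Omega$ be the set of matrices $Z$ for which $\pm(S-\Sigma)\preceq(\Sigma+\lambda_h)/100$. By (F3) with $\Gamma=\Sigma(\Sigma+\lambda_h)^{-1}$, we have $P(\Omega^c)\le e^{-cn}\le\delta/4$. On $\Omega$,
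\begin{equation}\label{eq:omega}
|\hl_j/\lambda_j-1|\le\tfrac1{50}\quad(j\le h),\qquad\tfrac12(\Sigma+z)\preceq S+z\preceq2(\Sigma+z)\quad(z\ge\lambda_h/2).
\end{equation}
For $Z\in\Omega$ and $j\le h$, we measure the spectral mass of a vector $x$ near $\hl_j$ by
\[
\cN_j(x)=\sum_{l:\ 1/3\le\hl_l/\hl_j\le3}\frac{(x^T\hat u_l)^2}{(\hl_l/\hl_j-1)^2+1/n}.
\]
This does not depend on how ties between eigenvalues are broken, and $(x^T\hat u_j)^2\le\cN_j(x)/n$.

\begin{lemma}[Spectral mass of a fixed vector]\label{lem:mass}
Let $j\le h$, and let $x\in\mathbb{R}^d$ be supported on $\{k<j\}$ or on $\{k>j\}$. Then
\[
\E[1_\Omega\,\cN_j(x)]\le C\sum_{k\ne j}\sigma_{jk}^2x_k^2 .
\]
\end{lemma}

\begin{proof}
Rescale so that $\lambda_j=1$. Put $H=(I+\Sigma)^{1/2}$ and $\nu^2=\sum_{k\ne j}\sigma_{jk}^2x_k^2$. Then $HMH=\beta-S$, so $m_j$ is the $j$th min-max value of the quotient $f^T(\beta-S)f/f^T(I+\Sigma)f$. With denominator $f^T(I+S)f$, this value would be $(\beta-\hl_j)/(1+\hl_j)$. On $\Omega$ the two denominators agree within a factor of two, and hence $|\hl_j-\beta|\le5|m_j|$.

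Let $\varphi(t)=(\beta-t)^2/(1+t)+\eta^2(1+t)$. On $\Omega$,
\[
H(M^2+\eta^2)H=(\beta-S)(I+\Sigma)^{-1}(\beta-S)+\eta^2(I+\Sigma)\preceq2\varphi(S).
\]
Inverting gives $f^T\varphi(S)^{-1}f\le2\|TH^{-1}f\|^2$ for all real $f$. For the indices $l$ that appear in $\cN_j$, we have $1/4\le\hl_l\le4$ and
\[
\varphi(\hl_l)\le C(1+nm_j^2)\big((\hl_l/\hl_j-1)^2+1/n\big).
\]
Consequently, both for $f=x$ and for $f=Sx$,
\[
1_\Omega\,\cN_j(x)\le C(1+nm_j^2)\|TH^{-1}f\|^2 .
\]
By Lemma \ref{lem:eig} and the Cauchy--Schwarz inequality, it suffices to show that $\|TH^{-1}f\|_{L^4}\le C\nu$ for one of the two choices.

If $x$ is supported on $\{k<j\}$, take $f=x$. Here $\gamma_k\ge1/2$, so $\|KH^{-1}x\|^2\le4\sum_{k<j}x_k^2(1-\gamma_k)/t_k^2\le8\nu^2$, and (\ref{eq:TK}) applies.

If $x$ is supported on $\{k>j\}$, take $f=Sx$. Then $TH^{-1}f=r(\Sh x)+\beta T\Gh\Sh x$. Here $\lambda_k\le\min(1,\sigma_{jk}^2)$ and $\gamma_k\le1/2$. So $\|\Sh x\|\le\nu$ and $\|K\Gh\Sh x\|^2\le4\sum_{k>j}x_k^2\gamma_k/t_k^2\le8\nu^2$. Lemma \ref{lem:res} and (\ref{eq:TK}) finish the proof.
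\end{proof}

We now pass from one vector to a block of $\hat D$. The idea is to compare the sample with a nearby sample at which the bounds of Lemma \ref{lem:mass} hold.

\begin{lemma}[Norm of a block]\label{lem:block}
Let $\cJ=\{a,\dots,b\}\subseteq\{1,\dots,h\}$, and let $\cI$ be a nonempty subset of $\{k<a\}$ or of $\{k>b\}$. Let $\hat D_{\cI\cJ}$ be the submatrix of $\hat D$ with rows $\cI$ and columns $\cJ$. Put $s_j=\max_{k\in\cI}\sigma_{jk}$ and $s=\max_{j\in\cJ}s_j$. For $u\ge1$, the inequality
\[
\|\hat D_{\cI\cJ}\|^2\le\frac Cn\Big(\sum_{j\in\cJ}s_j^2+s^2\big(|\cI|+u^2\big)\Big)
\]
holds on $\Omega$, outside an event of probability at most $e^{-u^2}$.
\end{lemma}

\begin{proof}
Fix a unit vector $x$ supported on $\cI$. We show that on $\Omega$, outside an event of probability at most $e^{-u^2}$,
\begin{equation}\label{eq:onevec}
\sum_{j\in\cJ}(x^T\hat u_j)^2\le\frac Cn\Big(\sum_{j\in\cJ}s_j^2+s^2u^2\Big).
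\end{equation}
The lemma then follows by a union bound over a $1/2$-net of the unit sphere of $\mathbb{R}^{\cI}$ with at most $5^{|\cI|}$ points, with $u^2+2|\cI|$ in place of $u^2$.

\emph{Step 1: a nearby sample.} Since $\sigma_{jk}^2\ge\min(\lambda_j,\lambda_k)/\max(\lambda_j,\lambda_k)$, every $k\in\cI$ satisfies
\begin{equation}\label{eq:ratio}
\lambda_a\le s^2\lambda_k\ \text{ if }k<a,\qquad\lambda_k\le s^2\lambda_b\ \text{ if }k>b .
\end{equation}
Primes denote quantities computed from a second matrix $Z'$. Let $\mathcal{A}$ be the set of $Z'\in\Omega$ such that
\[
\sum_{j\in\cJ}\cN_j'(x)\le C\sum_{j\in\cJ}s_j^2,\qquad\cN_a'(x)+\cN_b'(x)\le Cs^2,
\]
and, in the case $\cI\subseteq\{k>b\}$, also $x^TS'x\le Cs^2\lambda_b$. By Lemma \ref{lem:mass}, (\ref{eq:ratio}) and Markov's inequality, $P(\mathcal{A})\ge1/2$ for large $C$. By (F1), outside an event of probability at most $e^{-u^2}$ there is $Z'\in\mathcal{A}$ with
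\[
\rho:=\|Z-Z'\|_F\le Cu/\sqrt n .
\]
We fix such a pair with $Z\in\Omega$. The rest of the argument is deterministic.

Put $A=Z\Sh$ and $A'=Z'\Sh$. By (\ref{eq:omega}), for all $g$,
\[
\|Ag\|\le\|A'g\|+\sqrt2\,\rho\,\big(\|A'g\|^2+\lambda_h\|g\|^2\big)^{1/2}.
\]
The min-max principle gives $\hl_j^{1/2}\le(1+3\rho)(\hl_j')^{1/2}$ for $j\le h$, and the same holds with the two samples exchanged. Together with (\ref{eq:omega}), this yields
\begin{equation}\label{eq:move}
|\hl_j/\hl_j'-1|\le\min(7\rho,\tfrac1{20})\le\zeta/2\quad(j\le h),\qquad\text{where }\ \zeta=\min(14\rho+n^{-1/2},\tfrac14).
\end{equation}
Note that $n^{-1/2}\le\zeta\le Cu/\sqrt n$.

Call an eigenvalue of $S'$ \emph{inner} if it lies in $[(1-\zeta)\hl_b',(1+\zeta)\hl_a']$, and \emph{outer} otherwise. Split $x=x_{\rm in}+x_{\rm out}$ along the corresponding eigenspaces. An inner eigenvalue with index outside $\cJ$ has weight at least $1/(2\zeta^2)$ in $\cN_a'$ or in $\cN_b'$. Hence
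\[
\|x_{\rm in}\|^2\le\frac1n\sum_{j\in\cJ}\cN_j'(x)+2\zeta^2\big(\cN_a'(x)+\cN_b'(x)\big),
\]
which is bounded by the right side of (\ref{eq:onevec}).

\emph{Step 2: the outer part.} For $j\in\cJ$ put $z=\hl_j$. By (\ref{eq:move}), $z$ is not an outer eigenvalue. So we may define $g=(z-S')^{-1}x_{\rm out}$, with the inverse taken on the outer eigenspaces. Write $X=Z-Z'$. Since $S-S'=A^TX\Sh+\Sh X^TA'$,
\[
\hat u_j^Tx_{\rm out}=\hat u_j^T(S-S')g=(X^TA\hat u_j)^T\Sh g+(X\Sh\hat u_j)^TA'g .
\]
With the seminorm $\|g\|_*^2=g^T(\Sigma+S')g$, we obtain
\[
(\hat u_j^Tx_{\rm out})^2\le\frac{\|X^TA\hat u_j\|^2+\|X\Sh\hat u_j\|^2}{\hl_j}\cdot z\|g\|_*^2 .
\]
The vectors $A\hat u_j/\hl_j^{1/2}$, $j\le h$, are orthonormal. By (\ref{eq:omega}), the matrix with columns $\Sh\hat u_j/\hl_j^{1/2}$, $j\le h$, has squared norm at most $5$. So the fractions above sum over $j\in\cJ$ to at most $6\rho^2$. To prove (\ref{eq:onevec}) it remains to show, for each $j\in\cJ$, that
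\begin{equation}\label{eq:g}
z\|g\|_*^2\le Cs^2 .
\end{equation}

\emph{Step 3: proof of (\ref{eq:g}).} We use $\Sigma+S'\preceq3(S'+z)$, which follows from (\ref{eq:omega}). Split $g=g_1+g_2$, where $g_1$ is the component on the outer eigenvalues in $[z/2,2z]$.

Let $\hl_l'$ be such an eigenvalue. Put $\theta=\hl_l'/\hl_b'$ if $l>b$, and $\theta=\hl_l'/\hl_a'$ if $l<a$. Then $|\theta-1|>\zeta\ge n^{-1/2}$. By (\ref{eq:move}), $\theta\in[1/3,3]$ and $|1-\hl_l'/z|\ge|\theta-1|/3$. Summing over these $l$ gives
\[
z\|g_1\|_*^2\le9\sum_l\frac{(x^T\hat u_l')^2}{(1-\hl_l'/z)^2}\le C\big(\cN_a'(x)+\cN_b'(x)\big)\le Cs^2 .
\]

Next, $g_2=z^{-1}\psi(S')x$, where $\psi(t)=z/(z-t)$ at the outer eigenvalues $t\notin[z/2,2z]$, and $\psi(t)=0$ at the other eigenvalues. We have $|\psi(t)|\le3z/(z+t)$. If $\cI\subseteq\{k<a\}$, then (\ref{eq:omega}) and (\ref{eq:ratio}) give
\[
z\|g_2\|_*^2\le27z\,x^T(S'+z)^{-1}x\le54z\,x^T(\Sigma+z)^{-1}x\le Cs^2 .
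\]
Suppose instead that $\cI\subseteq\{k>b\}$. Every eigenvalue $t\le\lambda_b/4$ of $S'$ is outer and smaller than $z/2$. Therefore $|\psi(t)-1|\le C\min(1,t/\lambda_b)$ at all eigenvalues, and $(1+t/z)(\psi(t)-1)^2\le Ct/\lambda_b$. Writing $\psi=1+(\psi-1)$, we get
\[
z\|g_2\|_*^2\le\frac2z\,x^T(\Sigma+S')x+\frac C{\lambda_b}\,x^TS'x\le Cs^2,
\]
by (\ref{eq:ratio}) and the definition of $\mathcal{A}$. This proves (\ref{eq:g}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Choose the signs of the columns of $\hat D$ so that $\hat D_{jj}\ge0$. Let $\hat D^\circ$ be $\hat D$ with its diagonal set to zero. The columns of $\hat D$ are unit vectors, so $1-\hat D_{jj}\le1-\hat D_{jj}^2=\|\hat D^\circ e_j\|^2\le\|\hat D^\circ\|$. Thus $\|\hat D-D\|\le2\|\hat D^\circ\|$. We work on $\Omega$ and bound the two groups of rows of $\hat D^\circ$ separately.

\emph{Rows $k\le h$.} For $N=1,2,4,\dots$, partition $\{1,\dots,h\}$ into consecutive intervals of length $N$, the last possibly shorter. The blocks of generation $N$ are the products $\cI\times\cJ$ of two such intervals that are neither equal nor adjacent, but whose parent intervals are equal or adjacent. We add to generation $1$ the single entries $(k,j)$ with $|k-j|=1$. These blocks partition the off-diagonal entries. Each generation occupies at most six block diagonals, so its norm is at most six times the largest norm of its blocks.

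Write $\sigma_{m,m+1}=\sigma_{(\pi(m))}$ for a permutation $\pi$ of $\{1,\dots,h\}$, and put $\ell_m=\log(\pi(m)/\delta)\ge1$. Then $\sigma_{m,m+1}^2\ell_m\le L$. In a block of generation $N$, the sets $\cI$ and $\cJ$ are separated by at least $N$ consecutive pairs $(m,m+1)$. Assign to the block the pair among these with the largest $\sigma_{m,m+1}$. By (\ref{eq:super}), $s\le\sigma_{m,m+1}/N$. Lemma \ref{lem:block} with $u^2=8N\ell_m$ gives
\[
\|\hat D_{\cI\cJ}\|^2\le\frac Cn\cdot\frac{\sigma_{m,m+1}^2}{N^2}\cdot N\ell_m\le\frac{CL}{nN}.
\]
Each $m$ is assigned to at most twelve blocks of a generation. So the total failure probability is at most
\[
12\sum_N\sum_{m\le h}(\delta/m)^{8N}\le\delta/4 .
\]
Summing $N^{-1/2}$ over the generations, we find that these rows have norm at most $C\sqrt{L/n}$.

\emph{Rows $k>h$.} Rows with $\lambda_k=0$ vanish on $\Omega$. Divide the remaining rows into the sets
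\[
\cI_p=\{k>h:\ 2^{-p-1}\sigma_{h,h+1}<\sigma_{hk}\le2^{-p}\sigma_{h,h+1}\},\qquad p=0,1,\dots,
\]
and take $\cJ=\{1,\dots,h\}$. For a nonempty $\cI_p$, (\ref{eq:super}) gives $s_j\le\sigma_{(1)}/(h-j+2^p)$. Hence
\[
\sum_{j\le h}s_j^2\le2^{1-p}\sigma_{(1)}^2,\qquad s\le2^{-p}\sigma_{(1)},\qquad s^2|\cI_p|\le4\sum_{k\in\cI_p}\sigma_{hk}^2 .
\]
Apply Lemma \ref{lem:block} with $u^2=8(p+1)\log(1/\delta)$. The failure probabilities sum to at most $\delta/4$. The squared norm of these rows is at most
\[
\sum_p\|\hat D_{\cI_p\cJ}\|^2\le\frac Cn\Big(B+\sigma_{(1)}^2\log\frac1\delta\Big)\le\frac{C(B+L)}n .
\]
Since $P(\Omega^c)\le\delta/4$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Apply Proposition \ref{prop} to each outlook with $\delta/2$ in place of $\delta$. This increases $L$ and $\log(1/\delta)$ by a factor of at most $3/2$. If $C$ is large enough, then $\tau^{(1)},\tau^{(2)}\le\epsilon/8$ with probability at least $1-\delta$, and (\ref{eq:split}) gives $\err(\hat R)\le\epsilon$.
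\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}
We show that each of the four terms of $n_*$ is necessary. We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and the Bretagnolle--Huber inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ \citep[Chapter 2]{Tsy}, together with one lemma.

\begin{lemma}[Cost of a plane rotation]\label{lem:kl}
Let $j\le h$, $k>j$ and $\lambda_k>0$. Let a covariance matrix $\Sigma_0$ have an invariant subspace on which its eigenvalues lie in $[\lambda_k,\lambda_j]$, and let $G$ be a rotation by an angle $\phi$ in a plane inside that subspace. Then the Kullback--Leibler divergence between the centered Gaussian laws with covariances $G\Sigma_0G^T$ and $G^T\Sigma_0G$ is at most $4\phi^2/\sigma_{jk}^2$.
\end{lemma}

\begin{proof}
Restrict to the subspace and rotate both laws by $G$. The covariances become $U\Sigma_0U^T$ and $\Sigma_0$, where $U=G^2$. In an eigenbasis of $\Sigma_0$, with eigenvalues $\theta_l$, the sum of the two directed divergences is
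\[
\frac12\sum_{l\ne l'}U_{ll'}^2\Big(\frac{\theta_l}{\theta_{l'}}+\frac{\theta_{l'}}{\theta_l}-2\Big)\le\frac{\|U-I\|_F^2}{2\sigma_{jk}^2}=\frac{4\sin^2\phi}{\sigma_{jk}^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take both means to be zero. Give outlook 2 a fixed Gaussian distribution, and regard its samples as auxiliary randomness. Then $\tilde D=\tilde RD^{(2)}$ is a randomized estimator based on the $n$ samples of outlook 1, and
\begin{equation}\label{eq:succ}
\min_{E\in\mathcal{E}}\|\tilde D-DE\|\le\epsilon
\end{equation}
with probability at least $1-\delta$. The same reduction applies to outlook 2, with $\tilde D=\tilde R^TD^{(1)}$. Under (\ref{eq:succ}), each column of $D$ is recovered within $\epsilon$, up to sign. Write $\Lambda=\diag(\lambda_k)$. The first three constructions below are Gaussian.

\emph{The term $B/\epsilon^2$.} Assume $B>0$, and let $d'$ be the last index with $\lambda_{d'}>0$. For $h<k\le d'$ put $\phi_k=5\epsilon\,\sigma_{hk}/\sqrt B$, so that $\sum_k\phi_k^2\le1/4$. Let $G_k(\phi)$ rotate $e_h$ towards $e_k$ by the angle $\phi$. For independent uniform signs $\omega_k$, take the covariance $O_\omega\Lambda O_\omega^T$, where
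\[
O_\omega=G_{d'}(\omega_{d'}\phi_{d'})\cdots G_{h+1}(\omega_{h+1}\phi_{h+1}).
\]
The order of the factors matters. After the rotations with index smaller than $k$, the span of $e_h,\dots,e_k$ is still invariant, with eigenvalues in $[\lambda_k,\lambda_h]$. The rotations with larger index do not change divergences. By Lemma \ref{lem:kl}, two sign vectors that differ in one coordinate therefore give laws of the $n$ samples with divergence at most $100n\epsilon^2/B$. So any guess of $\omega_k$ is wrong with probability at least $\frac12(1-\sqrt{50n\epsilon^2/B})$.

The $h$th direction is $O_\omega e_h$. Its $h$th coordinate is $\prod_l\cos\phi_l\ge7/8$. Its $k$th coordinate is $\omega_k\sin\phi_k\prod_{l<k}\cos\phi_l$, of modulus at least $4\phi_k/5$. Orient the last column of $\tilde D$ so that its $h$th coordinate is nonnegative, and guess $\omega_k$ by the sign of its $k$th coordinate. Let $V\in[0,1]$ be the sum of $\sigma_{hk}^2/B$ over the wrong guesses. Under (\ref{eq:succ}) we have $16\epsilon^2V\le\epsilon^2$. Therefore
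\[
\tfrac12\big(1-\sqrt{50n\epsilon^2/B}\big)\le\E V\le\tfrac1{16}+\tfrac14,
\]
which gives $n\ge cB/\epsilon^2$.

\emph{The term $L/\epsilon^2$.} Fix $m\le h$ with $\sigma_{(m)}>0$. At least $m$ indices $j\le h$ have $\sigma_{j,j+1}\ge\sigma_{(m)}$. Choose $m'\ge m/2$ of them with the same parity. The planes spanned by $e_j,e_{j+1}$ for these $j$ are mutually orthogonal. Rotate $\Lambda$ in each plane by $\pm2\epsilon$, with independent uniform signs. Since $\sin2\epsilon>\epsilon$, an estimate satisfying (\ref{eq:succ}) determines all the signs, as above.

The data in different planes are independent, so the posterior of the signs is a product measure. Hence all signs are found with probability at most $(1-p)^{m'}$, where $p$ is the smallest Bayes error for a single sign. It follows that $p\le\delta\le1/4$ and $m'p\le-\log(1-\delta)\le4\delta/3$.

By Lemma \ref{lem:kl}, the divergence in each plane is at most $t=16n\epsilon^2/\sigma_{(m)}^2$. Pinsker's inequality and $p\le1/4$ give $t\ge1/2$. The Bretagnolle--Huber inequality gives $p\ge e^{-t}/4$, so
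\[
\log(m/\delta)\le t+\log(32/3)\le6t .
\]
Maximizing over $m$ gives $n\ge cL/\epsilon^2$.

\emph{The term $h$.} Suppose that $n\le h-2$. Conjugate $\Lambda$ by a Haar distributed orthogonal map of the span of $e_1,\dots,e_h$, and let $D$ be the image of $(e_1,\dots,e_h)$. This span contains a plane orthogonal to all the samples. Let $G$ be a rotation by $\pi/2$ in such a plane, chosen measurably from the data.

Since $G$ fixes the samples, $D$ and $GD$ have the same likelihood. By invariance of Haar measure, they have the same conditional law given the data. So with probability at least $1-2\delta>0$, (\ref{eq:succ}) holds both for $D$ and for $GD$. Then $D^TGD$ is within $2\epsilon$ of a diagonal matrix, and $\|D^T(G-G^T)D\|\le4\epsilon$. But this norm equals $2$, a contradiction. Thus $n\ge\max(1,h-1)\ge h/2$.

\emph{The term $\log(1/\delta)$.} Let $g$ be standard Gaussian. The variable $\operatorname{sign}(g)(|g|-1)_+$ is a 1-Lipschitz function of $g$, with mean zero and variance $0.150\ldots>1/7$. Let the coordinates of $y$ be independent copies of it, scaled to unit variance. Then $y$ and all its rotations satisfy Assumption \ref{ass} with $\kappa=7$.

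Compare the distributions of $\Lambda^{1/2}y$ and $G\Lambda^{1/2}y$, where $G$ is the rotation by $\pi/4$ in the plane of $e_1,e_2$. No estimate satisfies (\ref{eq:succ}) for both. Generate the two data sets from the same copies of $y$. With probability $P(|g|\le1)^{2n}\ge3^{-n}$, the first two coordinates vanish in all $n$ copies, and then the data sets coincide. Hence $2\delta\ge3^{-n}$, and $n\ge c\log(1/\delta)$.

The largest of the four terms is at least $n_*/4$, which proves the first claim. The first three constructions prove the Gaussian claim.
\end{proof}

\end{document}
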